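# Hybrid-PDP Combiners: The Computational Cost of Enforcing Record-level and User-level Privacy Together on Real-valued Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid personalized differential privacy (Hybrid-PDP), introduced by Ding, Chen, and Dong, requires one mechanism to respect a budget for every record and a budget for every user. The error bound of their framework can be much larger than the error that either requirement forces alone. We determine how much of this gap can be removed, for real-valued queries, worst-case error, and budgets in $[\varepsilon_0,1]$.

Suppose that each level has its own mechanism with error $\alpha$. For every integer $s\ge1$, we combine them into a Hybrid-PDP mechanism with error $O(\Gamma_s\alpha)$, using $O((N+1)^{4s}/\varepsilon_0^2)$ calls on a dataset of $N$ records. Here $\Gamma_s$ is an explicit function of the budgets that decreases to $1$. Conversely, if every type of user occurs at least $n\ge\varepsilon_0^{-6}$ times in the domain, every black-box method with $n^s$ calls has error $\Omega(\Gamma_s\alpha)$.

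The obstacle remains without the black-box restriction, assuming indistinguishability obfuscation, injective one-way functions, and non-interactive witness-indistinguishable proofs. For $m$ records per user and suitable inverse-polynomial budgets, we construct a query on which polynomial-time Hybrid-PDP costs a factor $\Omega(\sqrt m)$ more than either level alone, although an inefficient mechanism loses only a constant. On this query, the existing framework is optimal among polynomial-time mechanisms, up to logarithmic factors.

## 1 Introduction

Personalized differential privacy (PDP) [2] lets different parts of a dataset receive different amounts of protection. A bank, for instance, may set one budget for each transaction and another for each customer. *Hybrid-PDP* [1] asks for both guarantees at once. Its parameters are a record-level budget function $\Phi_{\rm rec}$ and a user-level budget function $\Phi_{\rm user}$.

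Ding, Chen, and Dong [1] achieve Hybrid-PDP in near-linear time by truncating the dataset and calling a record-DP mechanism. Their error bound is governed by

$$\varepsilon_{\min}(D)=\min\Big\{\min_{r\in D}\Phi_{\rm rec}(r),\ \min_{u\in D}\frac{\Phi_{\rm user}(u)}{m(D,u)}\Big\},$$

where $m(D,u)$ is the number of records of user $u$. For a query of record-level sensitivity one, the bound is $\tilde O(1/\varepsilon_{\min}(D))$.

This quantity always divides a user's budget by the number of that user's records. For some queries, such as the number of distinct customers, the division is wasteful. Suppose the bank already has an accurate mechanism that protects transactions and another that protects customers. It would like one mechanism that protects both and is about as accurate. The authors of [1] observe that natural ways of joining the two levels fail because of a *bidirectional privacy dependency*: work done at one level also spends budget at the other. Their examples concern particular procedures, which leaves the following question.

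> *Can a general and efficient Hybrid-PDP framework match the error of the harder of the two single-level problems?*

### 1.1 Our Results

We study this question for real-valued queries, worst-case root-mean-square error, and budgets in $[\varepsilon_0,1]$. Let $W(u)$ be the largest total record-level budget that user $u$ can contribute, and let $u_r$ be the owner of record $r$. For $s\ge1$, define

$$\Gamma_s^{\rm rec}=\max_u\frac{\min\{W(u),1/s\}}{\Phi_{\rm user}(u)},\qquad \Gamma_s^{\rm user}=\max_r\frac{\min\{\Phi_{\rm user}(u_r),1/s\}}{\Phi_{\rm rec}(r)},$$

$$\Gamma_s=\max\big\{1,\ \min\{\Gamma_s^{\rm rec},\Gamma_s^{\rm user}\}\big\}.$$

With uniform budgets $\varepsilon_{\rm rec},\varepsilon_{\rm user}$ and $m$ records per user, this becomes

$$\Gamma_s=\max\Big\{1,\ \min\Big\{\frac{m\,\varepsilon_{\rm rec}}{\varepsilon_{\rm user}},\ \frac{\varepsilon_{\rm user}}{\varepsilon_{\rm rec}},\ \frac1{s\,\varepsilon_{\rm user}}\Big\}\Big\}.\tag{1}$$

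We prove three results.

- **A combiner (Theorem 5.1).** Two single-level mechanisms with error $\alpha$ yield a Hybrid-PDP mechanism with error $46\,\Gamma_s\alpha$, using $O((|D|+1)^{4s}/\varepsilon_0^2)$ calls. Unlimited computation therefore loses only a constant factor. If all user budgets are $\Omega(1)$, then $s=1$ already suffices.

- **A matching lower bound (Theorem 6.1).** If every type of user occurs at least $n\ge\varepsilon_0^{-6}$ times in the domain, every combiner with $n^s$ calls loses a factor $\Omega(\Gamma_s)$. This is unconditional and allows approximate privacy.

- **A computational separation (Theorem 7.1 and Corollary 7.2).** Under the three cryptographic assumptions of Section 7.1, and for suitable inverse-polynomial budgets, there is a fixed polynomial-time query of sensitivity one on which every polynomial-time Hybrid-PDP mechanism has error $\Omega(1/\varepsilon_{\min}(D))$ for some $D$. Error smaller by a factor $\sqrt m$ is attainable efficiently at either level, and inefficiently at both together.

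For real-valued queries and worst-case error, the bidirectional dependency is thus a computational obstacle only. Under these assumptions, it cannot be removed in polynomial time.

## 2 Related Work

Instance-specific error has been studied for record-level PDP [3], user-level PDP [4], and their combination [1]. Ghazi et al. [5] give particular algorithms that satisfy per-attribute and per-person guarantees together. We are not aware of earlier bounds on the complexity of combining arbitrary mechanisms for the two levels.

The closest techniques come from the private evaluation of black-box functions [6–11]. Cummings and Durfee [7] enforce personalized sensitivities in exponential time. Linder, Raskhodnikova, Smith, and Steinke [10] and Steinke and Steinke [11] prove query lower bounds for algorithms that must be private for *every* function. Brown, Linder, Majid, and Singhal extend the latter bound to functions promised to be monotone (see [11, Section 2.4]). Our lower bound must respect a different promise: the query has accurate private mechanisms at both levels, and the algorithm may call them.

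We borrow two ideas from [10]. Our min-max operator is a weighted variant of their monotonization, which builds on the shifted inverse mechanism [8]. Our hard instances follow their plan of hiding a nearby dataset at which the function takes a different value.

Computational barriers to privacy are known for query release [12], learning [13], and sparse mean estimation [14]. Ghazi et al. [15] use obfuscation and witness-indistinguishable proofs to compare computational and statistical privacy. Our separation concerns the release of one real number. It uses hidden triggers in the style of Sahai and Waters [16], the three-copy verifiable obfuscation of Badrinarayanan et al. [17], and Parvaresh–Vardy codes [18, 19].

## 3 Preliminary

### 3.1 Notation

The users $u\in\mathcal U$ have disjoint, nonempty record domains $\mathcal R_u$ with finite union $\mathcal R$. A dataset is a set $D\subseteq\mathcal R$ with at most $\hat m$ records per user. Two datasets are *$r$-neighbors* if they differ by inserting or deleting record $r$. They are *$u$-neighbors* if they differ by inserting or deleting a set of records of $u$.

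A *specification* consists of the domains, $\hat m$, and the two budget functions, all public. All budgets lie in $[\varepsilon_0,1]$. We write $\Phi_{\rm rec}(A)=\sum_{r\in A}\Phi_{\rm rec}(r)$, so that

$$W(u)=\max\{\Phi_{\rm rec}(A):A\subseteq\mathcal R_u,\ |A|\le\hat m\}.$$

Two users have the same *type* if they have the same user budget and the same multiset of record budgets. A specification is *$n$-fold* if every type that occurs does so at least $n$ times.

The definition of $\Gamma_s$ gives $\Gamma_{ts}\ge\Gamma_s/t$ for $t\ge1$, and $\Gamma_s=1$ for $s\ge1/\varepsilon_0$.

### 3.2 Personalized Differential Privacy

**Definition 3.1 ([1, 2]).** Consider the inequality $\Pr[\mathcal M(D)\in Y]\le e^{\varepsilon}\Pr[\mathcal M(D')\in Y]$, required for all events $Y$. A mechanism $\mathcal M$ satisfies

- *record-PDP* if it holds for all $r$-neighbors with $\varepsilon=\Phi_{\rm rec}(r)$;
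- *user-PDP* if it holds for all $u$-neighbors with $\varepsilon=\Phi_{\rm user}(u)$;
- *Hybrid-PDP* if it satisfies both.

Our lower bounds apply even to *relaxed* Hybrid-PDP, in which $\delta=\varepsilon_0/4$ is added to the right-hand side.

**Lemma 1.** *Under relaxed Hybrid-PDP, the probability of any event differs by at most $3\varepsilon/4$ between neighbors with budget $\varepsilon$.*

A real function is *$\Lambda$-record-Lipschitz* if it changes by at most $\Lambda\Phi_{\rm rec}(r)$ between $r$-neighbors. *$\Lambda$-user-Lipschitz* is defined likewise. Both properties are preserved by maxima, minima, and adding constants. Adding Laplace noise ${\rm Lap}(\Lambda)$ to such a function gives PDP at the corresponding level [20].

The main text contains proof sketches. Appendix A contains all proofs in full.

## 4 Combiners for Hybrid-PDP

### 4.1 Definition and Basic Properties

The *error* of $\mathcal M$ for a real-valued query $Q$ is $\max_D\big(\mathbb E(\mathcal M(D)-Q(D))^2\big)^{1/2}$.

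**Definition 4.1 (Combiner).** A triple $(Q,\mathcal M_{\rm rec},\mathcal M_{\rm user})$ is *$\alpha$-valid* if the two mechanisms satisfy record-PDP and user-PDP respectively, and both have error at most $\alpha$.

A *combiner* receives the specification, $\alpha>0$, and a dataset. It may adaptively call the three members of the triple on datasets of its choice. It has *blow-up* $\gamma$ if, for every $\alpha$-valid triple, it satisfies Hybrid-PDP and has error at most $\gamma\alpha$.

Nothing is required on invalid triples. For a valid triple, put $f_{\rm rec}(D)=\mathbb E\,\mathcal M_{\rm rec}(D)$ and $f_{\rm user}(D)=\mathbb E\,\mathcal M_{\rm user}(D)$.

**Lemma 2.** *Both functions are within $\alpha$ of $Q$. The function $f_{\rm rec}$ is $2\alpha$-record-Lipschitz, and $f_{\rm user}$ is $2\alpha$-user-Lipschitz.*

### 4.2 Straw-man: Adding More Noise at One Level

By Lemma 2, a user changes $f_{\rm rec}$ by at most $2\alpha W(u)$. Enlarging the noise by a factor $\max_uW(u)/\Phi_{\rm user}(u)$ therefore protects users too. This is the group-privacy cost that appears in $\varepsilon_{\min}(D)$. Starting from $f_{\rm user}$ costs $\max_r\Phi_{\rm user}(u_r)/\Phi_{\rm rec}(r)$ instead.

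These are the first two terms of the minimum in (1). Neither makes use of the fact that the other mechanism exists.

## 5 A Combiner with Blow-up $O(\Gamma_s)$

### 5.1 Min-max Deletion: Smoothing One Level without Disturbing the Other

If $\Gamma_s^{\rm rec}\le\Gamma_s^{\rm user}$, let $\mathcal M=\mathcal M_{\rm rec}$ and $f=f_{\rm rec}$, and call the users *units*. Otherwise let $\mathcal M=\mathcal M_{\rm user}$ and $f=f_{\rm user}$, and call the records units. In both cases the units belong to the level that $\mathcal M$ does not protect.

Fix an integer $s\ge1$. A unit $v$ with budget $\phi(v)$ gets weight $\omega(v)=\lceil s\phi(v)\rceil$, and weights add over sets. For a set $I$ of units, $D\setminus I$ is $D$ without their records. Define

$$g(D)=\min_{t\in\{0,\dots,2s\}}\ \min_{\omega(I)\le t}\ \max_{\omega(J)\le 2s-t}\Big\{\frac{14\alpha t}{s}+f\big(D\setminus(I\cup J)\big)\Big\}.\tag{2}$$

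The sets $I$ and $J$ range over families that do not depend on $D$. This is what avoids the bidirectional dependency. Units absent from $D$ only use up weight, so they can be ignored when evaluating (2).

**Lemma 3.** *(i) $|g(D)-Q(D)|\le7\alpha$. (ii) $g$ is $2\alpha$-Lipschitz at the same level as $f$. (iii) If $D$ and $D'$ differ only inside unit $v$, then $|g(D)-g(D')|\le14\alpha(\phi(v)+1/s)$.*

*Proof Sketch.* The other mechanism certifies that all values of $f$ in (2) are close to $Q(D)$. A change to $v$ can be undone by adding $v$ to $I$ and paying for its weight. ∎

### 5.2 Overall Mechanism

**Algorithm 1: Min-max combiner**

1. Set $H=(|D|+1)^{2s}$.
2. For each distinct dataset $D\setminus I$ with $\omega(I)\le2s$, estimate $f(D\setminus I)$ by averaging $\lceil H/\varepsilon_0^2\rceil$ calls to $\mathcal M$.
3. Evaluate (2) on the estimates. Clip the result to $[Q(D)-7\alpha,\,Q(D)+7\alpha]$ and call it $\hat g$.
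4. Return $\hat g+{\rm Lap}(32\,\Gamma_s\alpha)$.

**Theorem 5.1.** *For every specification with budgets in $[\varepsilon_0,1]$ and every integer $s\ge1$, Algorithm 1 is a combiner with blow-up $46\,\Gamma_s$. It makes at most $3(|D|+1)^{4s}/\varepsilon_0^2$ calls, all on subsets of $D$.*

*Proof Sketch.* Lemma 3 makes $g$ Lipschitz at both levels with constant $28\Gamma_s\alpha$. Clipping bounds the sampling error, so sampling changes the output density only by a small multiplicative factor. Privacy therefore remains pure. ∎

## 6 A Matching Lower Bound

We build a query whose graph has two nearby summits of slightly different heights, neither of which can be found from the other. Every bit of a summit's location is stored twice. One copy is nearly free to read under record-PDP, and the other is nearly free to read under user-PDP. Each single-level mechanism can tell the summits apart using its own copy, whereas a Hybrid-PDP mechanism must protect both copies.

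### 6.1 Double Encoding: Storing Each Bit at Both Levels

Fix integers $k\ge1$ and $K$ with $16\le K\le\Gamma_k$, and let $L=\lfloor K/16\rfloor$. We use two kinds of users.

- *Heavy* users have the type that attains $\Gamma_k^{\rm rec}$. Write $\varepsilon_1=\Phi_{\rm user}(u)$ and $W_1=W(u)$. For each, designate a set $A_u$ of records attaining $W_1$.
- *Light* users have the type that attains $\Gamma_k^{\rm user}$. For each, designate one record $r$ attaining that maximum. Write $\varepsilon_2=\Phi_{\rm rec}(r)$ and $W_2=\Phi_{\rm user}(u_r)$.

Put $a_i=\lceil1/(kK\varepsilon_i)\rceil$. For $i=1,2$ we have

$$K\varepsilon_i\le\min\{W_i,1/k\},\qquad 1\le kKa_i\varepsilon_i\le2.\tag{3}$$

Let $P$ be a set of *positions*. Give each position $a_1$ heavy and $a_2$ light users, all distinct. This takes at most $4|P|/(kK\varepsilon_0)$ users.

For a dataset $D$, let $x_p$ be the average of $\Phi_{\rm rec}(D\cap A_u)/W_1$ over the heavy users of position $p$. Let $z_p$ be the fraction of its light users whose designated record is in $D$. For $c\in\{0,1\}^P$, define

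$$e_p(D,c)=|x_p-c_p|+|z_p-c_p|,\qquad \rho(D,c)=\frac1{kK}\sum_{p\in P}e_p(D,c).$$

Let $D_c$ consist of all designated records of the positions with $c_p=1$. Then $\rho(D_c,c)=0$.

### 6.2 Twin Peaks: Hiding a Step of Height One

A *peak* is a pair of functions $F=(F^x,F^z)$ of one of two forms.

The *single peak* ${\rm One}_{h,c}$, for $h\in\{0,\dots,L\}$, has

$$F^x(D)=F^z(D)=\max\{0,\ h-\rho(D,c)\}.$$

The *twin peak* ${\rm Twin}_{h,c,S}$ is defined for $h\in\{0,\dots,L-1\}$ and $S\subseteq P$ with $|S|=k$. Let $c'$ be $c$ with the bits in $S$ flipped. For $w\in\{x,z\}$, let $\pi^w(D)$ be $\frac2k\sum_{p\in S}|w_p-c'_p|-\frac12$, clipped to $[0,1]$. Set

$$F^w(D)=\max\{0,\ \ h-\rho(D,c),\ \ h+1-\rho(D,c')-\pi^w(D)\}.\tag{4}$$

**Lemma 4 (Validity).** *For every peak, $F^x$ is $3$-record-Lipschitz, $F^z$ is $3$-user-Lipschitz, and $|F^x-F^z|\le1$. Hence $(F^x,\ F^x+{\rm Lap}(3),\ F^z+{\rm Lap}(3))$ is $5$-valid.*

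*Proof Sketch.* The function $\rho$ is Lipschitz at both levels. The steep term $\pi^w$ reads only the copy that is cheap at the relevant level. ∎

Let $T(D,b)=\{p:e_p(D,b)\ge1/8\}$ and $R=8kK(L+1)$. Since $kK\le1/\varepsilon_0$ by (3), we have $R\le kK^2\le\varepsilon_0^{-2}$. We say that $D$ *exposes $S$ from $b$* if

$$|T(D,b)|\le R\quad\text{and}\quad|T(D,b)\cap S|>k/16.$$

**Lemma 5 (Hiding).** *If $D$ does not expose $S$ from $c$, then ${\rm Twin}_{h,c,S}(D)={\rm One}_{h,c}(D)$. If $D$ does not expose $S$ from $c'$, then ${\rm Twin}_{h,c,S}(D)={\rm One}_{h+1,c'}(D)$.*

*Proof Sketch.* Either $D$ is so far away that all values are zero, or it nearly agrees with the given summit on $S$. In the latter case that summit's term dominates the other's. ∎

### 6.3 From One Hidden Step to a Large Error

Suppose that each peak $F$ is associated with a relaxed Hybrid-PDP mechanism $\mathcal B_F$ on the datasets of designated records. Write $\theta(F,b)=\Pr[\mathcal B_F(D_b)\ge L/2]$. Let $c$ be uniform, and let $S$ be a random $k$-subset of $P$, with any distribution, independent of $c$.

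**Lemma 6 (Ladder).** *Suppose that for every $h\in\{0,\dots,L-1\}$,*

$$\begin{aligned}\big|\mathbb E\,\theta({\rm Twin}_{h,c,S},c)-\mathbb E\,\theta({\rm One}_{h,c},c)\big|&\le\tfrac1{8L},\\ \big|\mathbb E\,\theta({\rm Twin}_{h,c,S},c')-\mathbb E\,\theta({\rm One}_{h+1,c'},c')\big|&\le\tfrac1{8L}.\end{aligned}\tag{5}$$

*Then for some single peak $F={\rm One}_{h,c}$, we have $|\mathcal B_F(D_c)-h|\ge K/64$ with probability at least $1/4$.*

*Proof Sketch.* Moving between the two summits costs budget at most $4/K$. By (5), the mechanism must then treat single peaks of consecutive heights almost identically. Sum over the heights. ∎

**Theorem 6.1.** *Consider an $n$-fold specification with budgets in $[\varepsilon_0,1]$ and $n\ge\varepsilon_0^{-6}$, and let $s\ge1$ be an integer. Every combiner that makes at most $n^s$ calls has blow-up at least $2^{-17}\Gamma_s$. This holds even if it need only satisfy relaxed Hybrid-PDP.*

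*Proof Sketch.* Take $k=64s$ and let $S$ be the graph of a random function. Each call exposes $S$ with probability at most $n^{-2s}$, so Lemma 5 gives (5). ∎

*Remark.* Suppose also that $n\ge2$ and $|\mathcal R|<n^C$ for a constant $C$. For $s\ge4C+3$, Algorithm 1 with parameter $\lfloor s/(4C+3)\rfloor$ makes at most $n^s$ calls. The optimal blow-up with $n^s$ calls is then $\Theta(\Gamma_s)$.

## 7 A Lower Bound for All Efficient Mechanisms

Theorem 6.1 does not cover a mechanism that inspects the code of the query or is designed for it. We now construct one fixed query that is hard for all efficient mechanisms. The dataset will itself contain an obfuscated program for a peak. We must show that the program hides the second summit, and we must keep the query well behaved on datasets that contain malformed programs.

### 7.1 Assumptions

Let $\lambda$ be the security parameter. We assume three primitives, each secure against polynomial-size circuits.

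- **(A1) Indistinguishability obfuscation** (see [22]). An efficient randomized compiler always outputs a circuit equivalent to its input. Its outputs on equivalent circuits of equal size are indistinguishable.
- **(A2) Injective one-way functions.** By Goldreich and Levin [21], these give an efficient injection $G$ on $\{0,1\}^\lambda$ and an efficient bit ${\rm hc}$ such that $(G(\sigma),{\rm hc}(\sigma))$ and $(G(\sigma),1-{\rm hc}(\sigma))$ are indistinguishable for uniform $\sigma$.
- **(A3) Non-interactive witness-indistinguishable proofs for NP**, without setup (see [23]). A deterministic verifier accepts every honest proof and no proof of a false statement. Proofs made from two witnesses of one statement are indistinguishable.

### 7.2 Certified Programs: Hiding the Second Summit in Code

Fix an integer $C\ge1$. Suppose that $\hat m\le\lambda^C$ and that all budgets are multiples of $\varepsilon_0=\lambda^{-C}$. Put $d=2C+1$, and let $k$ be the power of two in $[16d\lambda^2,32d\lambda^2)$. We use Section 6 with $P=\mathbb F_k^{d+1}$ and $K=\lfloor\Gamma_k\rfloor$, assumed to be at least $16$. Note that $R<\lambda^d$.

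**Lemma 7 (List recovery, after [18, 19]).** *There is an efficient map from $\sigma\in\{0,1\}^\lambda$ to $k$-subsets $S(\sigma)\subseteq P$ with the following property. Given $T\subseteq P$ with $|T|<\lambda^d$, one can list all $\sigma$ with $|T\cap S(\sigma)|>k/16$ in deterministic polynomial time.*

Our circuits read the presence bits of the designated records and output two rationals in lowest terms. All are padded to one polynomial size. A *description* specifies a circuit of one of two kinds.

- A *plain* description lists the parameters of a peak. Its circuit evaluates that peak.
- A *locked* description lists a height $h<L$, a summit $b$, a flag saying whether $b$ plays the role of $c$ or of $c'$, and a lock $(y,\beta)$.

The *default* of a locked description is ${\rm One}_{h,b}$ if $b$ plays the role of $c$, and ${\rm One}_{h+1,b}$ otherwise. Its *$\sigma$-extension* is the twin peak with parameters $h$ and $S(\sigma)$ in which $b$ has the flagged role.

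On input $D$, the locked circuit applies Lemma 7 to $T(D,b)$, provided that $|T(D,b)|\le R$. If a listed $\sigma$ satisfies $(G(\sigma),{\rm hc}(\sigma))=(y,\beta)$, it evaluates the $\sigma$-extension. In all other cases it evaluates the default.

Every description *matches* itself. In addition, if $G(\sigma)=y$, a locked description and a plain one match when the latter describes the $\sigma$-extension and ${\rm hc}(\sigma)=\beta$, or describes the default and ${\rm hc}(\sigma)\ne\beta$. Given $\sigma$, this can be checked efficiently.

Following [17], a *program* $\Pi$ consists of three circuits and a proof of the NP statement "two of these circuits are obfuscations of circuits with matching descriptions". The program is *accepted* if the proof verifies. Its value $(\Pi^x(D),\Pi^z(D))$ is the majority output of the three circuits. For a description $\tau$, let ${\rm Prog}(\tau)$ consist of three independent obfuscations of its circuit, with a proof whose witness uses the first two.

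**Lemma 8.** *Assume (A1)–(A3).*

*(i) Every accepted program computes a peak.*

*(ii) Let $c$ and $\sigma$ be independent and uniform, let $S=S(\sigma)$, and let $h<L$. Then, with $\approx$ denoting computational indistinguishability,*

$$\begin{aligned}(c,\,{\rm Prog}({\rm Twin}_{h,c,S}))&\approx(c,\,{\rm Prog}({\rm One}_{h,c})),\\ (c',\,{\rm Prog}({\rm Twin}_{h,c,S}))&\approx(c',\,{\rm Prog}({\rm One}_{h+1,c'})).\end{aligned}$$

*Proof Sketch.* By Lemmas 5 and 7, any input on which the second summit matters reveals $\sigma$. So the twin peak is equivalent to a locked circuit that does not store $\sigma$. Flipping the bit $\beta$ disables the lock without being noticed. ∎

### 7.3 Overall Construction

Encode programs as strings of one fixed polynomial length, and let $\mu=2\lceil L/\varepsilon_0\rceil$. For each bit of the encoding, reserve $\mu$ further users and one record of each. Let $D_\Pi$ contain the reserved records of those bits of $\Pi$ that equal $1$. Let $\Delta(D,\Pi)$ be the number of reserved records on which $D$ and $D_\Pi$ disagree. For $w\in\{x,z\}$, define

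$$Q^w(D)=\max\Big\{0,\ \max_{\Pi\text{ accepted}}\min\{\Pi^w(D),\ L-\varepsilon_0\Delta(D,\Pi)\}\Big\}.\tag{6}$$

Our query is $Q=Q^x$. Its definition involves no secret.

**Theorem 7.1.** *Assume (A1)–(A3). For every integer $C\ge1$ there is a constant $C'$ with the following property. Consider $\lambda^{C'}$-fold specifications, constructible in time ${\rm poly}(\lambda)$, with $\hat m\le\lambda^C$, with budgets in $(0,1]$ that are multiples of $\varepsilon_0=\lambda^{-C}$, and with $\Gamma_{\lambda^2}\to\infty$. Then there is a polynomial-time, $3$-record-Lipschitz, real-valued query $Q$ such that:*

*(i) $Q$ has a polynomial-time record-PDP mechanism and a polynomial-time user-PDP mechanism, each with error at most $7$.*

*(ii) $Q$ has a Hybrid-PDP mechanism with error $O(1)$.*

*(iii) For every polynomial-size relaxed Hybrid-PDP mechanism and all large $\lambda$, there is a dataset on which it errs by $\Omega(\Gamma_{\lambda^2}/C)$ with probability at least $1/4$.*

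*Proof Sketch.* At most one program contributes to (6), and majority decoding finds it. Lemmas 4 and 8(i) give (i), and Theorem 5.1 then gives (ii). Lemma 8(ii) gives (5), and hence (iii). ∎

We can now compare with the framework of [1]. With the Laplace mechanism, it answers any query of record-level sensitivity one within $\tilde O(1/\varepsilon_{\min}(D))$ with probability $0.9$ [1, Theorem 5.2].

**Corollary 7.2.** *Assume (A1)–(A3). In each setting below, with a sufficiently large polynomial number of users of each type, there is a polynomial-time query of record-level sensitivity at most one that has the stated worst-case errors.*

- *Uniform budgets: each user has $m=\lambda^2$ possible records, $\Phi_{\rm user}=\varepsilon=m^{-3/2}$, and $\Phi_{\rm rec}=\varepsilon/\sqrt m$.*
- *Two policies: each user has one possible record, $(\Phi_{\rm rec},\Phi_{\rm user})$ is $(1,\varepsilon)$ or $(\varepsilon,1)$, and $\varepsilon=\lambda^{-C}$ for any fixed integer $C\ge3$.*

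| Mechanism | Uniform budgets | Two policies |
|---|---|---|
| Either level alone, polynomial time | $O(\sqrt m/\varepsilon)$ | $O(1)$ |
| Hybrid-PDP, unbounded time | $O(\sqrt m/\varepsilon)$ | $O(1)$ |
| Hybrid-PDP, polynomial time | $\Omega(m/\varepsilon)$ | $\Omega(\varepsilon^{-1+2/C})$ |
| Framework of [1], with probability $0.9$ | $\tilde O(m/\varepsilon)$ | $\tilde O(\varepsilon^{-1})$ |

*The errors in the third row occur with probability at least $1/4$.*

## 8 Conclusion

For real-valued queries and budgets at most one, protecting records and users together costs only a constant factor in worst-case error, but attaining that factor can be infeasible. When user types are repeated often enough and the domain has polynomial size, $\Gamma_s$ gives the black-box trade-off up to constants. Under (A1)–(A3), the dependence on $\varepsilon_{\min}(D)$ in [1] is necessary for efficient mechanisms on a query where neither level requires it.

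Our hard queries are constructed for the purpose, and it would be interesting to find a natural database query with the same behavior. The hardness also needs some user budgets to be small, which Theorem 5.1 shows to be unavoidable for real-valued queries. Finally, our combiner is given a worst-case bound $\alpha$, so it does not supersede the instance-specific guarantee of [1].

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Let $q$ and $q'$ be the two probabilities. Adding $q\le e^\varepsilon q'+\delta$ and $1-q'\le e^\varepsilon(1-q)+\delta$ gives

$$q-q'\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta\le\frac{3\varepsilon}4.$$

The other direction is symmetric. ∎

### A.2 Proof of Lemma 2

The first claim is Jensen's inequality. Let $\mathcal M$ be either mechanism, with mean $f$, and let $D,D'$ be neighbors at its level with budget $\varepsilon\le1$. The law of $\mathcal M(D')$ has a density $\zeta\in[e^{-\varepsilon},e^\varepsilon]$ with respect to the law of $Y=\mathcal M(D)$, and $\mathbb E\zeta(Y)=1$. Therefore

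$$|f(D')-f(D)|=\big|\mathbb E[(\zeta(Y)-1)(Y-Q(D))]\big|\le(e^\varepsilon-1)\alpha\le2\varepsilon\alpha.\qquad∎$$

### A.3 Proof of Lemma 3

Let $f'$ be the mean of the other mechanism. If $\omega(I)\le2s$, the budgets in $I$ sum to at most $2$. Deleting its units one at a time gives $|f'(D\setminus I)-f'(D)|\le4\alpha$. Since $|f-f'|\le2\alpha$ and $|f'-Q|\le\alpha$,

$$|f(D\setminus I)-Q(D)|\le7\alpha.\tag{7}$$

**(i)** By (7), every expression in braces in (2) is at least $Q(D)-7\alpha$. The choice $t=0$ gives $g(D)\le Q(D)+7\alpha$.

**(ii)** Deleting a fixed set of records maps $r$-neighbors to $r$-neighbors or to equal datasets. The same holds for $u$-neighbors. So each expression in braces has the Lipschitz property of $f$, and minima and maxima preserve it.

**(iii)** Let $(t,I)$ be optimal for $D$. By (7), any $t>s$ gives a value above $Q(D)+7\alpha$, so $t\le s$. As $\omega(v)\le s$, the pair $(t+\omega(v),\,I\cup\{v\})$ is admissible in (2). We use it for $D'$.

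If $\omega(J)\le2s-t-\omega(v)$, then $J'=J\cup\{v\}$ has weight at most $2s-t$, and

$$D'\setminus(I\cup\{v\}\cup J)=D\setminus(I\cup J').$$

Hence $g(D')\le g(D)+14\alpha\,\omega(v)/s$. Now use $\omega(v)\le s\phi(v)+1$ and symmetry. ∎

### A.4 Proof of Theorem 5.1

**Sensitivity.** Consider neighbors that differ in a unit $v$. Put $V=W(v)$ if the units are users, and $V=\Phi_{\rm user}(u_v)$ if they are records. In both cases Lemma 3(ii) bounds the change in $g$ by $2\alpha V$. Combined with Lemma 3(iii), the change is at most

$$14\alpha\big(\phi(v)+\min\{V,1/s\}\big)\le28\,\Gamma_s\alpha\,\phi(v),$$

where the last step uses the choice of level in Section 5.1. Thus $g$ is $28\Gamma_s\alpha$-Lipschitz at both levels.

**Sampling.** A set of weight at most $2s$ has at most $2s$ units, so at most $H$ values are estimated. Each estimate is unbiased and has variance at most $\alpha^2\varepsilon_0^2/H$. The largest estimation error therefore has expectation at most $\alpha\varepsilon_0$. Minima, maxima, and clipping to an interval containing $g(D)$ do not increase this error. Hence

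$$\xi=\frac{|\hat g-g(D)|}{32\,\Gamma_s\alpha}\quad\text{satisfies}\quad\xi\le\tfrac12\ \text{ and }\ \mathbb E\xi\le\frac{\varepsilon_0}{32}.$$

**Privacy.** At every point, the ratio of the output density to the density of $g(D)+{\rm Lap}(32\Gamma_s\alpha)$ lies between $\mathbb Ee^{-\xi}\ge e^{-\varepsilon_0/32}$ and $\mathbb Ee^{\xi}\le1+2\mathbb E\xi\le e^{\varepsilon_0/16}$. For neighbors with budget $\varepsilon$, the privacy loss is thus at most $\frac{28}{32}\varepsilon+\frac3{32}\varepsilon_0\le\varepsilon$.

**Utility and calls.** The mean squared error is at most $49\alpha^2+2(32\Gamma_s\alpha)^2\le(46\Gamma_s\alpha)^2$. The number of calls is at most $H\lceil H/\varepsilon_0^2\rceil+1\le3H^2/\varepsilon_0^2$. ∎

### A.5 Proof of Lemma 4

Changing one coordinate $x_p$ or $z_p$ by $\eta$ changes $\rho$ by at most $\eta/(kK)$. It changes $\pi^w$ by at most $2\eta/k$ if the coordinate belongs to $w$, and not at all otherwise. By (3), $1/a_i\le kK\varepsilon_i$ and $K\varepsilon_i\le W_i$. Records that are not designated have no effect. This leaves four cases.

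- A designated record $r$ of a heavy user changes $F^x$ by at most $\frac3k\cdot\frac{\Phi_{\rm rec}(r)}{W_1a_1}\le3\Phi_{\rm rec}(r)$.
- The designated record of a light user changes $F^x$ by at most $\frac1{kKa_2}\le\varepsilon_2$, which is its budget.
- A heavy user changes $F^z$ by at most $\frac1{kKa_1}\le\varepsilon_1$, which is its budget.
- A light user changes $F^z$ by at most $\frac3{ka_2}\le3W_2$, which is three times its budget.

Since $\pi^x,\pi^z\in[0,1]$, we have $|F^x-F^z|\le1$. Both mean squared errors are at most $1+18<25$. ∎

### A.6 Proof of Lemma 5

Let $b\in\{c,c'\}$ be a summit from which $D$ does not expose $S$, and let $b'$ be the other summit. Flipping a bit replaces $e_p$ by $2-e_p$, so

$$\rho(D,b')-\rho(D,b)=\frac2{kK}\Big(k-\sum_{p\in S}e_p(D,b)\Big)\ge-\frac2K.\tag{8}$$

**Case $|T(D,b)|>R$.** Then $\rho(D,b)>L+1$, and (8) gives $\rho(D,b')>L$. Both peaks being compared vanish at $D$.

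**Case $|T(D,b)\cap S|\le k/16$.** Then $\sum_{p\in S}e_p(D,b)\le2\cdot\frac k{16}+\frac k8=\frac k4$, and (8) gives $\rho(D,b')\ge\rho(D,b)$.

- If $b=c$, then $\sum_{p\in S}|w_p-c'_p|\ge3k/4$, so $\pi^w(D)=1$. The third term of (4) is at most the second, and we obtain ${\rm One}_{h,c}(D)$.
- If $b=c'$, then $\pi^w(D)=0$. The third term equals $h+1-\rho(D,c')$ and is at least the second, and we obtain ${\rm One}_{h+1,c'}(D)$. ∎

### A.7 Proof of Lemma 6

We can pass from $D_c$ to $D_{c'}$ by $ka_1$ user-level steps of budget $\varepsilon_1$ and $ka_2$ record-level steps of budget $\varepsilon_2$. By (3) and Lemma 1, $|\theta(F,c)-\theta(F,c')|\le4/K$ for every peak $F$.

Put $\theta_h=\mathbb E\,\theta({\rm One}_{h,c},c)$. Since $c'$ is also uniform, (5) gives $\theta_{h+1}-\theta_h\le4/K+1/(4L)$. Summing over $h$ yields $\theta_L-\theta_0\le1/2$.

Hence $\theta_0\ge1/4$ or $1-\theta_L\ge1/4$. So for some $h\in\{0,L\}$ and some $c$, the output differs from $h$ by at least $L/2\ge K/64$ with probability at least $1/4$. ∎

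### A.8 Proof of Theorem 6.1

**Case $\Gamma_s\ge1024$.** Take $k=64s$ and $K=\lfloor\Gamma_k\rfloor$, so that $K\ge\max\{16,\Gamma_s/128\}$. Let $\nu=\lceil n\varepsilon_0\rceil$ and $P=[k]\times[\nu]$. The construction needs at most $4\nu/(K\varepsilon_0)\le n$ users, so it fits even if heavy and light users have the same type. Moreover,

$$R/\nu\le1/(n\varepsilon_0^3)\le n^{-1/2}.$$

Let $S$ be the graph of a uniformly random function $[k]\to[\nu]$. Any fixed $4s$ positions all lie in $S$ with probability at most $\nu^{-4s}$. A fixed dataset therefore exposes $S$ from a fixed summit with probability at most $\binom R{4s}\nu^{-4s}\le n^{-2s}$.

Let $\mathcal B_F$ be the combiner run with $\alpha=5$ on the triple of Lemma 4. Couple its runs with ${\rm One}_{h,c}$ and with ${\rm Twin}_{h,c,S}$ on input $D_c$, using the same coins and the same Laplace noise in corresponding calls. The first run is independent of $S$. By Lemma 5, the runs coincide unless some call of the first run exposes $S$ from $c$. This has probability at most

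$$n^s\cdot n^{-2s}\le\varepsilon_0\le1/K\le1/(8L).$$

This proves the first line of (5). The second follows in the same way, because $c'$ is also independent of $S$.

The query of ${\rm One}_{h,c}$ has value $h$ at $D_c$, so Lemma 6 gives error at least $K/128$. The blow-up is at least $K/640\ge2^{-17}\Gamma_s$.

**Case $\Gamma_s<1024$.** It suffices to show that the blow-up is at least $1/16$. Fix a record $r$ and let $\varepsilon=\min\{\Phi_{\rm rec}(r),\Phi_{\rm user}(u_r)\}$. Choose a record with the budget of $r$ from each of $\lfloor1/\varepsilon\rfloor$ users of the type of $u_r$. Let $Q(D)$ be $\varepsilon$ times the number of chosen records in $D$. Using $Q+{\rm Lap}(1)$ at both levels gives a $\sqrt2$-valid triple.

The query is $0$ on the empty dataset and exceeds $1/2$ on the set of all chosen records. By Lemma 1, the probability of an output at least $1/4$ differs by at most $3/4$ between these two datasets. If the error is $\eta$, Markov's inequality gives $1-32\eta^2\le3/4$. Hence $\eta/\sqrt2\ge1/16$. ∎

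### A.9 Proof of Lemma 7

We include the standard argument for our parameters. Fix an irreducible $E\in\mathbb F_k[X]$ of degree $\lambda$. In characteristic two, one can be found in deterministic polynomial time [24]. View $\sigma$ as a polynomial of degree below $\lambda$ with coefficients in $\{0,1\}$. Put $\sigma_i=\sigma^{\lambda^i}\bmod E$ and

$$S(\sigma)=\{(a,\sigma_0(a),\dots,\sigma_{d-1}(a)):a\in\mathbb F_k\}.$$

Given $T$, find a nonzero polynomial $\Psi(Y_0,\dots,Y_{d-1})$ over $\mathbb F_k$, of degree below $\lambda$ in each variable, that vanishes on the last $d$ coordinates of every point of $T$. This is a homogeneous linear system with $\lambda^d$ unknowns and fewer equations.

The polynomial $\Psi(\sigma_0(X),\dots,\sigma_{d-1}(X))$ has degree below $d\lambda^2\le k/16$. If $|T\cap S(\sigma)|>k/16$, it has more than $k/16$ roots and so is zero. Reducing modulo $E$ shows that $\sigma$ is a root, in the field $\mathbb F_k[X]/(E)$, of

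$$\Psi(Z,Z^\lambda,\dots,Z^{\lambda^{d-1}}).$$

This polynomial has degree below $\lambda^d$. It is nonzero because distinct monomials of $\Psi$ give distinct powers of $Z$. Berlekamp's algorithm [25] finds its roots in deterministic polynomial time in characteristic two. We keep the roots that are valid strings $\sigma$ with the required intersection. ∎

### A.10 Proof of Lemma 8

**(i)** Consider a locked description. If no $\sigma$ satisfies $(G(\sigma),{\rm hc}(\sigma))=(y,\beta)$, its circuit computes the default.

Otherwise there is exactly one such $\sigma$, because $G$ is injective, and the circuit computes the $\sigma$-extension. Indeed, if $D$ exposes $S(\sigma)$ from $b$, then Lemma 7 finds $\sigma$. If it does not, the extension and the default agree at $D$ by Lemma 5.

So every described circuit computes a peak, and matching descriptions give equivalent circuits. By soundness of the proof and correctness of the obfuscator, two of the circuits in an accepted program compute the same peak. They determine the majority.

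**(ii)** We first show that ${\rm Prog}(\tau)\approx{\rm Prog}(\tau')$ whenever $\tau$ and $\tau'$ match, even for a distinguisher that knows both. Start from ${\rm Prog}(\tau)$, whose witness uses circuits $\{1,2\}$, and make the following changes.

1. Replace circuit 3 by an obfuscation for $\tau'$. Then switch to the witness for $\{2,3\}$.
2. Replace circuit 1 likewise. Then switch to the witness for $\{1,3\}$.
3. Replace circuit 2 likewise. Then switch to the witness for $\{1,2\}$.

Each replacement concerns a circuit whose coins are not in the current witness, so it is undetectable by (A1). Each switch is between two valid witnesses, so it is undetectable by (A3). The result is ${\rm Prog}(\tau')$. Security is against non-uniform distinguishers, so the claim also holds when the descriptions are random and the distinguisher receives side information about them.

Now let $b$ be $c$ or $c'$. In either case $b$ is uniform and independent of $\sigma$. Give the distinguisher $b$ and ${\rm Prog}(\tau_i)$, where

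- $\tau_0$ describes ${\rm Twin}_{h,c,S(\sigma)}$;
- $\tau_1$ is the locked description with height $h$, summit $b$, the appropriate flag, and lock $(G(\sigma),{\rm hc}(\sigma))$;
- $\tau_2$ is the same with lock $(G(\sigma),1-{\rm hc}(\sigma))$;
- $\tau_3$ describes the default of $\tau_2$.

The descriptions $\tau_0$ and $\tau_1$ match, as do $\tau_2$ and $\tau_3$. The distributions for $\tau_1$ and $\tau_2$ can be sampled from the lock alone, because the witness that a description matches itself does not involve $\sigma$. They are therefore indistinguishable by (A2). ∎

### A.11 Proof of Theorem 7.1

Since $k<32d\lambda^2$, we have $\Gamma_k\ge\Gamma_{\lambda^2}/(32d)$. For large $\lambda$, it follows that $K\ge16$ and $K=\Omega(\Gamma_{\lambda^2}/C)$. For the finitely many remaining $\lambda$, set $Q=0$.

The number of designated records, the program length, and $\mu$ are bounded by polynomials that depend only on $C$ and the three primitives. Choose $C'$ so that $\lambda^{C'}$ users suffice for the whole construction.

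**Computing the query.** A program contributes a positive value to (6) only if $\Delta(D,\Pi)<L/\varepsilon_0\le\mu/2$. In that case every bit of $\Pi$ is the strict majority of its $\mu$ presence bits in $D$. So it suffices to decode one candidate, verify its proof, and evaluate it.

**(i)** The function $L-\varepsilon_0\Delta(\cdot,\Pi)$ is $1$-Lipschitz at both levels. By Lemmas 4 and 8(i), $Q^x$ is $3$-record-Lipschitz, $Q^z$ is $3$-user-Lipschitz, and $|Q^x-Q^z|\le1$. Both take values in $[0,L]$.

To obtain mechanisms that use finitely many random bits, consider $Q^w(D)+{\rm Lap}(4)$, rounded to the nearest integer and clipped to $[0,L]$. This spends at most three quarters of each budget at its level. Each of its $L+1$ outcomes has probability at least $\frac18e^{-(L+1)/4}$. Since $L$ and $1/\varepsilon_0$ are polynomial in $\lambda$, we can sample in polynomial time from a distribution whose probabilities are within factors $e^{\pm\varepsilon_0/8}$ of these.

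The approximation adds at most $\varepsilon_0/4$ to the privacy loss, so the budgets are met. The error is at most $e^{1/16}(\sqrt{33}+\frac12)<7$.

**(ii)** Apply Theorem 5.1 with $\alpha=7$ and $s=\lambda^C$, for which $\Gamma_s=1$.

**(iii)** Let $\mathcal A$ be a polynomial-size relaxed Hybrid-PDP mechanism. Define $\mathcal B_F(D)=\mathcal A(D\cup D_\Pi)$, where $\Pi$ is drawn from ${\rm Prog}(F)$. This is a mixture of relaxed Hybrid-PDP mechanisms, so it is one itself.

Take $S=S(\sigma)$ for uniform $\sigma$. Testing whether $\mathcal A(D_b\cup D_\Pi)\ge L/2$ is a polynomial-size test on $(b,\Pi)$. By Lemma 8(ii), the differences in (5) are negligible. This holds uniformly in $h$, since the worst $h$ can be given as advice. As $L$ is polynomial in $\lambda$, (5) holds for all large $\lambda$.

By Lemma 6 and averaging over $\Pi$, there are $h$, $c$, and an accepted program $\Pi$ computing ${\rm One}_{h,c}$ such that

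$$\Pr\big[\,|\mathcal A(D_c\cup D_\Pi)-h|\ge K/64\,\big]\ge1/4.$$

Finally, (6) gives $Q(D_c\cup D_\Pi)=h$. ∎

### A.12 Proof of Corollary 7.2

**Uniform budgets.** Here $\Phi_{\rm user}=\lambda^{-3}$ and $\Phi_{\rm rec}=\lambda^{-4}$, so (1) gives $\Gamma_{\lambda^2}=\lambda=\sqrt m$. Apply Theorem 7.1 with $C=4$ and divide the query by $3\Phi_{\rm rec}=3\varepsilon/\sqrt m$. This gives the first three rows. The fourth follows from $\varepsilon_{\min}(D)\ge\varepsilon/m$.

**Two policies.** Here $\Gamma_s^{\rm rec}=\Gamma_s^{\rm user}=1/(s\varepsilon)$, so $\Gamma_{\lambda^2}=\varepsilon^{-1+2/C}$. Apply Theorem 7.1 and divide the query by $3$. The fourth row follows because $\varepsilon_{\min}(D)=\varepsilon$ for every nonempty dataset. ∎
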